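# GLOBALLY CONVERGENT STATIONARY ITERATIONS FOR POLYNOMIALS AND FOR ENTIRE FUNCTIONS WITH SIMPLE ZEROS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For analytic functions with simple zeros and unknown domains, Wasilkowski proved that a nonstationary iteration using linear information can be globally convergent, whereas a stationary one cannot. He conjectured that stationary iterations fail even on a class of real polynomials.

We construct a stationary iteration without memory which converges to a zero of every nonconstant complex polynomial from every starting point, ultimately quadratically. A step takes six evaluations at two points and a bounded number of real arithmetic operations and comparisons. Two points are necessary: no semialgebraic one-point iteration without memory is globally convergent for complex polynomials.

If the integer part is an allowed operation, one additional value of the map per step makes Newton's iteration globally convergent for all entire maps of $\mathbb C^N$ which have a zero and only simple zeros. The same construction on the real line disproves the conjecture. If a step may also read the binary expansion of the iterate, then for $N=1$ any number $n\ge3$ of function values per step gives global convergence together with the maximal order $2^{n-1}$. All results assume exact arithmetic, and none bounds the number of steps.

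## 1. INTRODUCTION

A stationary iteration without memory applies one fixed rule to the current approximation and to a fixed amount of information about the equation. Wasilkowski [80] showed that no stationary iteration using linear information is globally convergent for the class of all analytic functions with simple zeros. Wasilkowski [79] gave a nonstationary iteration which is globally convergent for this class. Its $i$-th step uses $i$ Taylor coefficients and the exact solution of a polynomial equation of degree $i-1$.

The functions in that class have unknown domains, and an iteration fails as soon as it asks for a value outside the domain. This cannot happen for polynomials or entire functions. We therefore study the following problem:

*Is nonstationarity needed for global convergence when the function is defined everywhere?*

Wasilkowski [80] conjectured that no stationary iteration using linear information is globally convergent even for real polynomials with real simple zeros. If all zeros are required to be real, the square root iteration of Ostrowski [73] already converges monotonically to a neighboring zero. That argument depends on the reality of the zeros and does not reach general polynomials or entire functions.

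We show that nonstationarity is not needed for polynomials, nor for entire maps having a zero and only simple zeros. For complex polynomials, arithmetic operations and comparisons suffice, and we determine the least number of evaluation points such an iteration needs. For entire maps we use the integer part as well.

The globally convergent methods known to us for general polynomials draw on further resources.

- The methods of Hirsch and Smale [79] and Smale [81] have step lengths which are changed during the computation or chosen using the degree.
- The stationary iteration of Shub and Smale [86] uses all coefficients and converges for generic data.
- The relaxed Newton iteration of Sumi [21] uses only $f$ and $f'$, but draws a random step length at each step.

McMullen [87] proved that an iteration which is complex rational in the iterate and the coefficients cannot converge even generically in degree at least four. Our iterations use comparisons, so his theorem does not apply to them.

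We borrow several ideas. Lifting a path from the plane of values is the method of Smale [81]. The use of $f/f'$ and of the inverse Taylor series is classical; see Traub [64]. The local step in Theorem 4.2 is that of Kung and Traub [74]. Storing data in the digits of a point is a familiar device; see Moore [90]. The main difficulty is that every point must be a valid start, as in the self-stabilizing systems of Dijkstra [74], while the iterate is the only storage and must itself converge to a zero.

Our results concern convergence and not cost. By Wasilkowski [83], every iteration using linear information has infinite worst case complexity on polynomials of unbounded degree.

The paper is arranged as follows. Section 2 contains the definitions. Section 3 treats complex polynomials, first with one evaluation point and then with two. Section 4 treats entire maps, real equations and the order of convergence. The longer proofs are in the Appendix.

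## 2. STATIONARY ITERATIONS

Let $X$ be $\mathbb R^m$ or $\mathbb C^N$ with the Euclidean norm, and let $F:X\to X$. A zero $\alpha$ is *simple* if $F'(\alpha)$ is invertible. We use information of the form

$$\mathfrak N(F,x)=[L_1(F,z_1),\dots,L_n(F,z_n)].\tag{2.1}$$

Here $n$ is fixed and $L_j(F,z)$ is the value at $z$ of a fixed component of $F$ or of one of its derivatives. The first point is $z_1=x$. Each later point is a function of $x$ and of the values already obtained. This is a special case of the linear information of Wasilkowski [79].

A *stationary iteration without memory* generates

$$x_{i+1}=\varphi_F(x_i),\qquad \varphi_F(x)=\varphi(x;\mathfrak N(F,x)),\tag{2.2}$$

with $\varphi$ and $\mathfrak N$ independent of $i$. From now on "iteration" has this meaning.

**Example 2.1**

Newton's iteration has the form (2.2). Newton's iteration with repeated halving of the step does not. It either uses an unbounded number of evaluations in one step or carries the step length from one step to the next. ∎

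An iteration is *$k$-point* if (2.1) involves at most $k$ distinct points. Thus a one-point iteration uses derivatives at the current iterate only, as in Traub [64].

An iteration is *semialgebraic* if $\varphi$ and the rules selecting the $z_j$ are semialgebraic functions of the real and imaginary parts of their arguments. This includes every step made of a bounded number of arithmetic operations, comparisons and extractions of roots.

An iteration has *order at least $\nu$* at $\alpha$ if $\|\varphi_F(x)-\alpha\|=O(\|x-\alpha\|^\nu)$ as $x\to\alpha$. It is *superlinear* at $\alpha$ if $\varphi_F(\alpha)=\alpha$ and $\|\varphi_F(x)-\alpha\|=o(\|x-\alpha\|)$.

**Definition 2.1**

An iteration is *globally convergent* for a class $\mathfrak J$ if, for every $F\in\mathfrak J$ and every $x_0\in X$, the sequence (2.2) is defined and converges to a zero of $F$. ∎

For entire maps this agrees with the definition in Wasilkowski [79].

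## 3. POLYNOMIAL EQUATIONS

Let $\mathcal P$ be the class of all nonconstant complex polynomials, and let $\mathcal P_1$ consist of those with simple zeros. We first give a necessary condition.

**Theorem 3.1**

No semialgebraic one-point iteration is globally convergent for $\mathcal P_1$, however many derivatives it uses. ∎

**Proof**

Suppose that $\varphi$ is such an iteration and uses $f(x),\dots,f^{(k)}(x)$, where $k\ge1$. The steps it makes on the polynomials $z-\beta$ form a semialgebraic set

$$R=\{(x,\varphi(x;x-\beta,1,0,\dots,0)):\ x,\beta\in\mathbb C,\ \beta\ne x\}.$$

A *chain* is a sequence whose consecutive pairs belong to $R$.

There is no closed chain. Otherwise there is one, $x_0,\dots,x_q=x_0$, with $q\ge1$ and $x_0,\dots,x_{q-1}$ distinct. Let $\beta_j\ne x_j$ produce the step from $x_j$. Put $\omega(z)=\prod_{j<q}(z-x_j)^{k+1}$. Let $p$ be the polynomial of degree less than $\deg\omega$ whose derivatives of orders $0,\dots,k$ at each $x_j$ agree with those of $z-\beta_j$.

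Since $p(x_j)\ne0$, the polynomials $p$ and $\omega$ have no common zero. Hence $p+t\omega$ has a multiple zero only if $-t$ is a critical value of $p/\omega$. For all but finitely many $t$ it therefore belongs to $\mathcal P_1$. On this polynomial the iteration started at $x_0$ is periodic and avoids the zeros, which is impossible.

For $x\in\mathbb C$ let $A(x)$ be the set of points reached from $x$ by chains with at least one step. It is a nonempty countable union of semialgebraic sets. If $\beta\notin A(x)$, then iterating on $z-\beta$ from a point of $A(x)$ gives a chain in $A(x)$ converging to $\beta$. By Lemma A.1 of the Appendix, $A(x)$ has dense interior.

The set $T=\{(x,x'):x'\in A(x)\}$ is thus a Borel set whose sections $A(x)$ are all residual. By the Kuratowski–Ulam theorem (Oxtoby [80, Chapter 15]) such a set is residual. Hence $T$ meets its reflection in the diagonal. This gives $x,x'$ with $x'\in A(x)$ and $x\in A(x')$, and so a closed chain. ∎

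We now construct a two-point iteration. Put $u=f/f'$. This rational function has the same zeros as $f$, all of them simple, and $u(\infty)=\infty$. We shall move the value $u(x)$ towards $0$ along a path just above the real axis.

The step length needed for this depends on $f$. The iteration must therefore shorten its steps after each failure, although it cannot count failures. We let the height of the path determine the step length. The height can be read from $u(x)$, and after a failure it is stored in the position of $x$ on the real axis.

For $f(x)\ne0$ define the *clock*

$$\tau(x)=\begin{cases}1/x&\text{if $x$ is real and }x\ge2,\\ \operatorname{Im}u(x)&\text{if $x$ is not real, } f'(x)\ne0\text{ and }0<\operatorname{Im}u(x)\le\tfrac12.\end{cases}\tag{3.1}$$

In all other cases the clock is undefined. One step of the iteration $\Phi$ from $x$ is as follows.

1. If $f(x)=0$, remain at $x$. Otherwise, if $\tau(x)$ is undefined, go to $2$.

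2. Write $\tau=\tau(x)$. If $f'(x)=0$ or $u'(x)=0$, go to $2/\tau$.

3. Write $s=\operatorname{Re}u(x)$ and choose the target
$$w=\begin{cases}s+\mathrm i\tau/2&\text{if $x$ is real},\\ s-\tau^2\operatorname{sgn}s+\mathrm i(\tau-\tau^3)&\text{if $x$ is not real and }|s|>\tau,\\ \mathrm i\tau^2&\text{if $x$ is not real and }|s|\le\tau.\end{cases}\tag{3.2}$$
With $\Delta=w-u(x)$ compute
$$y=x+\frac{\Delta}{u'(x)}-\frac{u''(x)\Delta^2}{2u'(x)^3}.\tag{3.3}$$
If $y$ is real, add $\mathrm i\tau^4/(1+|u'(x)|^2)$ to it.

4. If $\tau(y)$ is defined and $\tau(y)\le\tau-\tau^3/2$, go to $y$. Otherwise go to $2/\tau$.

The information used is

$$[f(x),f'(x),f''(x),f'''(x),f(y),f'(y)],$$

where we take $y=x$ if no trial point is formed. The step consists of a bounded number of real arithmetic operations and comparisons. It uses neither the degree nor a bound on the zeros.

**Theorem 3.2**

The iteration $\Phi$ is globally convergent for $\mathcal P$. For every $f\in\mathcal P$ and $x_0\in\mathbb C$, the limit $\alpha$ satisfies

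$$|x_{i+1}-\alpha|\le C|x_i-\alpha|^2$$

for some $C$ and all sufficiently large $i$, whatever the multiplicity of $\alpha$. ∎

**Proof**

See Appendix. ∎

**Corollary 3.1**

The least $k$ for which a semialgebraic $k$-point iteration is globally convergent for $\mathcal P_1$, or for $\mathcal P$, is $k=2$. ∎

**Remark 3.1**

The quadratic estimate in Theorem 3.2 holds along each generated sequence. It is not an order statement in the sense of Section 2, since a starting point near a zero may first be sent far away. The iterations of the next section do have the usual local behavior. ∎

## 4. ENTIRE FUNCTIONS

Let $\mathcal C_m$ be the class of continuously differentiable maps $\mathbb R^m\to\mathbb R^m$ having at least one zero and only simple zeros. It contains the corresponding class $\mathcal E_N$ of entire maps of $\mathbb C^N$ when $m=2N$.

Let $e_1$ be the first coordinate vector. We call the points

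$$\sigma_{\ell,j}=\bigl(\ell+j\ell^{-2m-1}\bigr)e_1,\qquad \ell=1,2,\dots,\quad 0\le j<\ell^{2m+1},$$

*stations*, and $\ell$ their *level*. They form a closed discrete set, ordered along a ray. Write

$$j=(r-1)\ell^{2m}+\sum_{k=1}^m a_k\ell^{2(k-1)},\qquad 1\le r\le\ell,\quad 0\le a_k<\ell^2,$$

with integers $r,a_k$, and attach to $\sigma_{\ell,j}$ the trial point

$$y_{\ell,j}=r\,(2a_1\ell^{-2}-1,\dots,2a_m\ell^{-2}-1).\tag{4.1}$$

Each level thus scans grids in the cubes $[-r,r]^m$, smaller cubes first. A point is *admissible* if it is a zero of $F$ or is not a station.

Let $\psi$ be an iteration whose information includes $F(x)$. Define $\psi^*$ by three rules.

**(a)** If $F(x)=0$, remain at $x$.

**(b)** Otherwise, if $x=\sigma_{\ell,j}$, put $y=y_{\ell,j}$. If $y$ is admissible and $\|F(y)\|\le1/(\ell+1)$, go to $y$. If not, go to the next station.

**(c)** In the remaining case put $y=\psi_F(x)$. Go to $y$ if it is defined and admissible and
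$$\|F(y)\|\le\tfrac12\|F(x)\|,\qquad \|y-x\|^2\le\|F(x)\|.\tag{4.2}$$
If not, go to $\sigma_{\ell,0}$ with $\ell=\lceil\|F(x)\|^{-2}\rceil$.

Compared with $\psi$, a step of $\psi^*$ needs one more value of $F$. It also needs a number of arithmetic operations, comparisons and integer parts bounded in terms of $m$.

**Theorem 4.1**

Let $\mathfrak J\subset\mathcal C_m$, and let $\psi$ be superlinear at every zero of every $F\in\mathfrak J$. Then $\psi^*$ is globally convergent for $\mathfrak J$, and $\psi^*_F=\psi_F$ in a neighborhood of each zero. ∎

**Proof**

See Appendix. ∎

Taking Newton's iteration for $\psi$ we obtain

**Corollary 4.1**

There is an iteration using $[F(x),F'(x),F(y)]$ which is globally convergent for $\mathcal C_m$, hence for $\mathcal E_N$, and which is Newton's iteration near each zero. For $m=1$ it uses only real points and covers all real polynomials which have a real zero and whose real zeros are simple. In particular, the conjecture of Wasilkowski [80] is false. ∎

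The additional evaluation in Theorem 4.1 checks the new point and does not raise the order. We now show that, for scalar equations, no evaluation need be spent on this check alone.

Let $q_1,q_2,\dots$ list $\mathbb Q+\mathrm i\mathbb Q$, with every element occurring infinitely often. Put $\pi(x)=q_k$ if $\operatorname{Re}x$ is an odd integer divided by $2^k$ with $k\ge1$. Put $\pi(x)=0$ otherwise. For each $q$ in the list, the terms $x$ of the list with $\pi(x)=q$ are dense in $\mathbb C$. So an arbitrarily small change of an iterate lets it name an evaluation point of the preceding step.

Fix $n\ge3$ and put $\nu=2^{n-1}$. The iteration $K_n$ consists of (a), (b) with $m=2$, and the following replacement for (c).

**(c′)** Put $\delta=|f(x)|$ and $z_1=x$. Put $z_2=\pi(x)$ if $0<|\pi(x)-x|\le\delta$, and $z_2=x+\delta$ otherwise.

For $k=3,\dots,n+1$, provided $f(z_1),\dots,f(z_{k-1})$ are distinct, let $Q_k$ be the polynomial of degree at most $k-2$ with $Q_k(f(z_j))=z_j$ for $j<k$. Let $z_k$ be the first term of the list which lies within $\delta^\nu$ of $Q_k(0)$ and differs from $z_1,\dots,z_{k-1}$. For $k=n+1$ require also that $z_{n+1}$ is not a station and that $\pi(z_{n+1})=z_3$.

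Go to $z_{n+1}$ if all these points are defined and
$$\begin{gathered}\delta\le2^{-9},\qquad |f(z_2)-f(z_1)|\le\delta^{-1/4}|z_2-z_1|,\\ |f(z_3)|\le\delta^{3/2},\qquad |z_{n+1}-z_3|\le\delta^{3/2},\qquad |z_{n+1}-x|\le\delta^{1/2}.\end{gathered}\tag{4.3}$$
If not, go to $\sigma_{\ell,0}$ with $\ell=\lceil1/|z_2-z_1|\rceil$.

The function is not evaluated at $z_{n+1}$.

**Theorem 4.2**

For every $n\ge3$, the iteration $K_n$ uses at most $n$ values of $f$ per step, is globally convergent for $\mathcal E_1$, and has order at least $2^{n-1}$ at every zero. ∎

**Proof**

See Appendix. ∎

Kung and Traub [74] conjectured that an iteration using $n$ evaluations cannot have order greater than $2^{n-1}$ at all simple zeros of analytic functions. Woźniakowski [76] proved this for Hermitian information, and Colbrook [26] for arbitrary values of derivatives. Thus, for $n\ge 3$, the requirement of global convergence for $\mathcal E_1$ does not lower the maximal order.

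**Remark 4.1**

The iterations of this section are not semialgebraic. We leave open whether a semialgebraic iteration can be globally convergent for $\mathcal E_1$, or for polynomial systems in two or more variables. ∎

## APPENDIX

We first prove the lemma used in Theorem 3.1. We need the following facts on semialgebraic sets; see Bochnak, Coste and Roy [98, Chapters 2 and 9].

- A set with empty interior lies in the zero set of a nonzero polynomial.
- If $S\neq\emptyset$, then $\dim(\overline S\setminus S)<\dim S$.
- If all fibers of a semialgebraic surjection $S\to S'$ have dimension $e$, then $\dim S=\dim S'+e$.
- Near a nonisolated point, a set of dimension one is a finite union of arcs ending at that point.
- A continuous semialgebraic map is semialgebraically trivial over each member of a finite semialgebraic partition of its target (Hardt's theorem).

An *arc* is a semialgebraic homeomorphic image of $[0,1]$. A *curve* is an infinite set $\{P=0\}\subset\mathbb R^2=\mathbb C$, where $P$ is an irreducible real polynomial. By Bézout's theorem, $P$ divides every polynomial vanishing at infinitely many points of this curve.

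**Lemma A.1**

Let $R\subset\mathbb C\times\mathbb C$ be semialgebraic and disjoint from the diagonal. Let $A$ be a countable union of semialgebraic sets such that $x\in A$ and $(x,x')\in R$ imply $x'\in A$. Suppose every $\beta\notin A$ is the limit of a sequence $x_i\in A$ with $(x_i,x_{i+1})\in R$. Then $A$ has dense interior. ∎

**Proof**

Suppose that $A$ has no interior point in an open disc $U$. Then $A\cap U$ is a countable union of semialgebraic sets of dimension at most one. An arc in $A\cap U$ meets one of them in infinitely many points. Hence only countably many curves contain such an arc. Call these curves *special*.

The set $R\cap(U\times U)$ has empty interior. Indeed, $A$ is dense, so if this set contained a product of two discs, the second disc would lie in $A$. Let $H(x,x')$ be a nonzero real polynomial in four variables vanishing on $R\cap(U\times U)$.

By Hardt's theorem there are an open disc $V\subset U$, a semialgebraic set $Y$ of dimension at most one, and a semialgebraic homeomorphism

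$$V\times Y\to R\cap(V\times U),\qquad (x,y)\mapsto(x,h(x,y)).$$

Shrinking $V$, we may assume that $H(x,\cdot)$ and $H(\cdot,x)$ are nonzero polynomials for every $x\in V$.

*The choice of $\beta$.* Let $\mathcal D$ be the set of pairs $(P,P')$ of irreducible real polynomials in two variables such that

- both have degree at most $\deg H$, coefficient vector of norm one, and infinitely many zeros in $V$;
- $P'\ne\pm P$;
- $H(x,x')=0$ whenever $P(x)=P'(x')=0$.

This set is semialgebraic. If it is nonempty, the set

$$\{(P,P',x,x'):(P,P')\in\mathcal D,\ x,x'\in V,\ P(x)=P'(x')=0\}$$

has dimension $\dim\mathcal D+2$. It projects into $\{H=0\}$, which has dimension at most three. The fibers are finite, because $P$ divides $H(\cdot,x')$ and $P'$ divides $H(x,\cdot)$. Therefore $\dim\mathcal D\le1$, and $\overline{\mathcal D}\setminus\mathcal D$ is finite.

Let $B$ be the set of all common zeros of pairs in $\overline{\mathcal D}$. Each pair in $\mathcal D$ has finitely many common zeros, and each of the remaining pairs consists of nonzero polynomials. Hence $\dim B\le1$.

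We can now choose $\beta\in V$ outside $A$, outside $B$, and on no special curve, since only a set of area zero is excluded. Let $x_i\to\beta$ be a sequence as in the hypothesis.

*The construction of curves through the $x_i$.* Discarding initial terms, assume $x_i\in V$, and write $x_{i+1}=h(x_i,y_i)$. The set $Y$ has finitely many isolated points. If one of them, $y$, occurred infinitely often among the $y_i$, then $h(\beta,y)=\beta$, and $R$ would meet the diagonal. So we may assume that each $y_i$ is an end point of an arc $\gamma_i\subset Y$.

For $i\ge2$ we construct an arc $I_i\subset A\cap V$ which ends at $x_i$ and lies in a curve $\Gamma_i$. For $I_2$ take a sufficiently short piece of $h(x_1,\gamma_1)$. Given $I_i$, consider

$$M=\{(x,h(x,y)):x\in I_i,\ y\in\gamma_i\}.$$

It is homeomorphic to a square, so it has local dimension two at $(x_i,x_{i+1})$. Its second projection lies in $A\cap U$ and has dimension one. Near $x_{i+1}$ this projection is a finite union of arcs in $V$, each ending at $x_{i+1}$ and lying in a curve.

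For one of these arcs, which we take as $I_{i+1}$, the set $M\cap(I_i\times I_{i+1})$ has dimension two. It then contains a product of two subarcs. The polynomial $H$ vanishes on that product, and hence on $\Gamma_i\times\Gamma_{i+1}$.

*The contradiction.* Let $P_i$ be an irreducible polynomial of norm one defining $\Gamma_i$. It divides the nonzero polynomial $H(\cdot,x_{i+1})$, so $\deg P_i\le\deg H$. Thus $(P_i,P_{i+1})\in\mathcal D$ whenever $\Gamma_{i+1}\ne\Gamma_i$.

If this happens infinitely often, a subsequence of these pairs converges to some $(P,P')\in\overline{\mathcal D}$ with $P(\beta)=P'(\beta)=0$. Then $\beta\in B$. Otherwise $\Gamma_i$ is eventually one fixed special curve, and it contains $\beta$. Both conclusions contradict the choice of $\beta$. ∎

The next lemma measures the error of (3.3).

**Lemma A.2**

There are absolute constants $c,C>0$ with the following property. Let $g$ be analytic and injective in the disc $|w-w_0|<r$. Let $|\Delta|,|e|\le cr$, and put

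$$y=g(w_0)+g'(w_0)(\Delta+e)+\tfrac12g''(w_0)\Delta^2.$$

Then $y=g(w_0+\Delta+E)$ for some $E$ with

$$|E|\le C\bigl(|\Delta|^3r^{-2}+|e|\bigr).\tag{A.1}$$

∎

**Proof**

The function $G(t)=(g(w_0+rt)-g(w_0))/(rg'(w_0))$ is univalent in the unit disc, with $G(0)=0$ and $G'(0)=1$. We use Koebe's growth and one-quarter theorems (Duren [83, Chapter 2]).

By the first and Cauchy's estimates, $G(t)=t+a_2t^2+O(|t|^3)$ for $|t|\le1/4$, where $a_2$ and the implied constant are bounded absolutely. By the second, $G^{-1}$ is defined and bounded by one on $|\zeta|<1/4$. It therefore has Lipschitz constant at most $8$ on $|\zeta|\le1/8$.

Put $t=\Delta/r$ and $\zeta=t+a_2t^2+e/r$. If $c$ is small, both $\zeta$ and $G(t)$ have modulus at most $1/8$. Hence $|G^{-1}(\zeta)-t|\le8|\zeta-G(t)|$. Since $y=g(w_0+rG^{-1}(\zeta))$, this gives (A.1). ∎

**Proof of Theorem 3.2**

Fix $f$ of degree $d\ge1$. Implied constants depend only on $f$. We may assume that no iterate is a zero.

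Every $x_i$ with $i\ge1$ then has a clock $\tau_i$. A move to $2/\tau_i$ halves the clock, so in every case

$$\tau_{i+1}\le\tau_i-\tau_i^3/2.$$

Consequently $\tau_i\to0$.

We have $u(x)=x/d+O(1)$ at infinity. At a zero of $f$ of multiplicity $\mu$ we have $u'=1/\mu$. Thus $0$ is not among the finitely many critical values of $u$.

Suppose that $u(x)$ is finite and that the disc of radius $r$ about it contains no critical value. Then $u'(x)\ne0$, and $u$ has an inverse branch $g$ on this disc with $g(u(x))=x$. The branch is injective, and it takes finite values because $u(\infty)=\infty$. At the center, $g'=1/u'(x)$ and $g''=-u''(x)/u'(x)^3$.

The trial point $y$ therefore has the form in Lemma A.2, with $|e|\le\tau^4$. When the lemma applies, $u(y)=w+E$. Note that $y$ is never real. We examine the three cases of (3.2) for sufficiently small $\tau$.

*Case 1: $x$ is real.* Here $x=1/\tau$ is large, so $f'(x)\ne0$. We may take $r=x/(2d)$, and $\Delta=O(1)$. By (A.1),

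$$\operatorname{Im}u(y)=\tau/2+O(\tau^2).$$

*Case 2: $x$ is not real and $|s|>\tau$.* The strip $0<\operatorname{Im}w<2\tau$ contains no critical value. We may take $r=\tau$, and $|\Delta|\le2\tau^2$. Hence, uniformly in $s$,

$$u(y)=s-\tau^2\operatorname{sgn}s+\mathrm i(\tau-\tau^3)+O(\tau^4).\tag{A.2}$$

*Case 3: $x$ is not real and $|s|\le\tau$.* Fix $r_0>0$ so that the disc $|w|<2r_0$ contains no critical value. We may take $r=r_0$, and $|\Delta|\le3\tau$. Hence

$$u(y)=\mathrm i\tau^2+O(\tau^3).\tag{A.3}$$

In each case $u(y)$ is finite and $0<\operatorname{Im}u(y)\le\tau-\tau^3/2$. In particular $f(y)f'(y)\ne0$, and the trial point is accepted. So from some index on, all iterates are nonreal and fall under Case 2 or Case 3.

Case 2 cannot persist forever. If it did, (A.2) would give

$$|\operatorname{Re}u(x_{i+1})|\le|\operatorname{Re}u(x_i)|-\tau_i^2/2,\qquad \tau_{i+1}\ge\tau_i(1-2\tau_i^2).$$

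The first inequality implies $\sum\tau_i^2<\infty$. The second then keeps $\tau_i$ away from zero, which is false.

Thus Case 3 occurs, and by (A.3) it occurs at all later steps. At the first of these steps, let $g$ be the inverse branch on $|w|<2r_0$ whose image contains the iterate. By Lemma A.2, $x_i=g(u(x_i))$ from then on. Hence $x_i\to\alpha=g(0)$, a zero of $f$.

Finally, $|x_i-\alpha|$ is comparable with $|u(x_i)|$, and so with $\tau_i$. By (A.3), $\tau_{i+1}=O(\tau_i^2)$. This proves the quadratic estimate. ∎

The two theorems of Section 4 rest on a common lemma.

**Lemma A.3**

Let $F\in\mathcal C_m$. Suppose an iteration is defined everywhere, obeys (a) and (b), and has the following properties.

(i) Each zero has a neighborhood from which the iterates converge to that zero.

(ii) Every generated sequence which avoids the stations converges to a zero.

(iii) Suppose a sequence meets no zero and starts at a point $y$ which is not a station and satisfies $\|F(y)\|\le1/(\ell+1)$. Then the first station it meets, if any, is $\sigma_{\ell',0}$ with $\ell'>\ell$.

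Then the iterates converge to a zero from every starting point. ∎

**Proof**

Suppose some sequence does not converge to a zero. It meets no zero, and by (ii) it visits stations infinitely often. By (b) and (iii) the stations visited increase strictly. Hence their levels tend to infinity, and every level visited, except possibly the first, is entered at $j=0$.

Let $\Omega$ be the union of open neighborhoods as in (i), chosen so small that all their points are admissible. Choose a positive integer $r$ such that $Q=[-r,r]^m$ contains a zero $\alpha$. By compactness, $\|F\|\ge\eta>0$ on $Q\setminus\Omega$.

Take a large level $\ell\ge r$ which is entered at $j=0$ and satisfies $1/(\ell+1)<\eta$. One of the trial points (4.1) with this value of $r$ lies within $2r\sqrt m\,\ell^{-2}$ of $\alpha$. Its residual is $O(\ell^{-2})$, which is at most $1/(\ell+1)$. It therefore lies in $\Omega$ and would be accepted.

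All earlier trial points of this level also lie in $Q$. So the first accepted point lies in $Q$ and has residual less than $\eta$. It belongs to $\Omega$, and the sequence converges to a zero. This is a contradiction. ∎

**Proof of Theorem 4.1**

Near a simple zero $\alpha$, the quantities $\|F(x)\|$ and $\|x-\alpha\|$ are comparable. Take a small ball about $\alpha$ containing no station other than possibly $\alpha$. By superlinearity, $\psi_F$ at least halves the distance to $\alpha$ on this ball and satisfies (4.2) there. Hence $\psi_F^*=\psi_F$ on the ball, and (i) holds.

If a sequence avoids stations and zeros, all its steps satisfy (4.2). The residuals decrease geometrically and the step lengths are summable. This gives (ii).

In the situation of (iii), accepted steps avoid the stations and decrease the residual. The first rejection leads to $\sigma_{\ell',0}$ with $\ell'\ge(\ell+1)^2$. Lemma A.3 now applies. ∎

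**Proof of Theorem 4.2**

Let $\alpha$ be a zero of $f\in\mathcal E_1$, and let $g$ be the local inverse of $f$ with $g(0)=\alpha$. The divided differences of $g$ of order at most $n$ are bounded near $0$. As $x\to\alpha$, the residual $\delta$ is comparable with $|x-\alpha|$, and both $z_1$ and $z_2$ equal $\alpha+O(\delta)$.

Suppose that $z_j-\alpha=O(\delta^{2^{j-2}})$ for $2\le j<k$. The points $z_1,\dots,z_{k-1}$ are distinct and $f$ is injective near $\alpha$. So $Q_k$ is defined, and it interpolates $g$. The remainder formula gives

$$Q_k(0)-\alpha=O\Bigl(\prod_{j<k}|f(z_j)|\Bigr)=O\bigl(\delta^{2^{k-2}}\bigr).$$

The same estimate holds for $z_k-\alpha$, since $\nu\ge2^{k-2}$. By induction, $z_3-\alpha=O(\delta^2)$ and $z_{n+1}-\alpha=O(\delta^\nu)$. All tests (4.3) are therefore passed near $\alpha$. This proves the statement on the order, and with it property (i).

Now consider an accepted step (c′) from $x$ to a point $x'=z_{n+1}$ which is not a zero. Use primes for the next step. Since $\pi(x')=z_3\ne x'$,

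$$|z_2'-z_1'|=\min\{\delta',|x'-z_3|\}\le\delta^{3/2}.\tag{A.4}$$

We claim that if the next step is also accepted, then

$$\delta'\le\delta/2.\tag{A.5}$$

If $\delta'<|x'-z_3|$, this follows from (A.4). Otherwise $z_2'=z_3$, and the tests (4.3) of the two steps give

$$\delta'\le|f(z_3)|+(\delta')^{-1/4}|x'-z_3|\le2(\delta')^{-1/4}\delta^{3/2}.$$

Hence $\delta'\le2^{4/5}\delta^{6/5}\le\delta/2$, because $\delta\le2^{-9}$.

If a sequence avoids stations and zeros, all its steps are accepted. By (A.5) the residuals decrease geometrically. By the last test in (4.3) the step lengths are summable. This gives (ii).

In the situation of (iii), put $\delta_0=|f(y)|\le1/(\ell+1)$. If the first step is rejected, then $|z_2-z_1|\le\delta_0$. If the first rejection comes later, then (A.5) shows that the last accepted step has $\delta\le\delta_0$, and (A.4) gives $|z_2'-z_1'|\le\delta_0$ at the rejected step. In both cases the sequence goes to $\sigma_{\ell',0}$ with $\ell'\ge\ell+1$. Lemma A.3 completes the proof. ∎

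## REFERENCES

Bochnak, Coste and Roy [98] Bochnak, J., M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

Colbrook [26] Colbrook, M. J., "Adversarial Wronskians: A Proof of the Kung–Traub Conjecture," arXiv:2610.40660, 2026.

Dijkstra [74] Dijkstra, E. W., "Self-Stabilizing Systems in Spite of Distributed Control," *Comm. ACM* 17, 1974.

Duren [83] Duren, P. L., *Univalent Functions*, Springer, 1983.

Hirsch and Smale [79] Hirsch, M. W. and S. Smale, "On Algorithms for Solving f(x) = 0," *Comm. Pure Appl. Math.* 32, 1979.

Kung and Traub [74] Kung, H. T. and J. F. Traub, "Optimal Order of One-Point and Multipoint Iteration," *J. ACM* 21, 1974.

McMullen [87] McMullen, C., "Families of Rational Maps and Iterative Root-Finding Algorithms," *Ann. of Math.* 125, 1987, 467–493.

Moore [90] Moore, C., "Unpredictability and Undecidability in Dynamical Systems," *Phys. Rev. Lett.* 64, 1990.

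Ostrowski [73] Ostrowski, A. M., *Solution of Equations in Euclidean and Banach Spaces*, Academic Press, 1973.

Oxtoby [80] Oxtoby, J. C., *Measure and Category*, second edition, Springer, 1980.

Shub and Smale [86] Shub, M. and S. Smale, "On the Existence of Generally Convergent Algorithms," *J. Complexity* 2, 1986, 2–11.

Smale [81] Smale, S., "The Fundamental Theorem of Algebra and Complexity Theory," *Bull. Amer. Math. Soc.* 4, 1981.

Sumi [21] Sumi, H., "Negativity of Lyapunov Exponents and Convergence of Generic Random Polynomial Dynamical Systems and Random Relaxed Newton's Methods," *Comm. Math. Phys.* 384, 2021; arXiv:1608.05230.

Traub [64] Traub, J. F., *Iterative Methods for the Solution of Equations*, Prentice-Hall, 1964.

Wasilkowski [79] Wasilkowski, G. W., "The Strength of Nonstationary Iteration," Report CMU-CS-79-138, Carnegie-Mellon University, 1979.

Wasilkowski [80] Wasilkowski, G. W., "Can Any Stationary Iteration Using Linear Information Be Globally Convergent?," *J. ACM* 27, 1980, 263–269.

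Wasilkowski [83] Wasilkowski, G. W., "Any Iteration for Polynomial Equations Using Linear Information Has Infinite Complexity," *Theoret. Comput. Sci.* 22, 1983, 195–208.

Woźniakowski [76] Woźniakowski, H., "Maximal Order of Multipoint Iterations Using n Evaluations," in *Analytic Computational Complexity*, J. F. Traub, editor, Academic Press, 1976.
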